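# The Capacity of Multilevel Threshold Functions on Prescribed Input Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—For a single threshold, general position of the inputs fixes the capacity at about two patterns per weight. We prove corresponding results for an element with $n$ weights and $k$ thresholds, where $k\to\infty$ and $k\le n$. Every set in general position can be made isotropic by an affine map. If its aspect ratio is then $k^{o(1)}$ and it has $N\le(1-\varepsilon)n\log_2k$ points, one choice of thresholds realizes every dichotomy with $o(N)$ errors. No set of $(1+\varepsilon)n\log_2k$ points has this property. Under a condition on singular values, almost all dichotomies are realized with no errors. The latter conclusion holds with high probability for any set in the unit ball after a Gaussian perturbation of size $k^{-o(1)}$. General position alone is not enough: for $k=o(n)$ we give such sets with capacity only $(2+o(1))n$.

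**Index Terms**—Aspect ratio, entropy, general position, information capacity, multilevel threshold element, parallel hyperplanes.

## I. INTRODUCTION

Much of the value of Cover's theorem [2] lies in how little it assumes. A threshold element with $n$ weights separates almost all dichotomies of slightly fewer than $2n$ points, provided only that the points are in general position. They need not be random, and the designer need not choose them.

Takiyama [3] proposed a formula of the same kind for elements with $k$ thresholds, which gives a capacity of $2(n+k)$. Ólafsson and Abu-Mostafa [1] showed that this formula is only a lower bound, and that sets in general position can have different numbers of separable dichotomies. They left open what further condition on the inputs yields the largest number. Anthony [4] later improved their upper bound, and determined the order of growth in the number of points for fixed $n$ and $k$. When $n$ and $k$ grow, however, counting leaves room for about $n\log_2k$ patterns, far more than the lower bound provides.

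Nonmonotone elements have been studied extensively for independent random patterns, by statistical mechanics [5] and by rigorous methods [6]–[8]. For prescribed, well-separated patterns there are capacity theorems for networks of many elements, such as [9]. We know of no earlier geometric condition on a prescribed input set under which a single multilevel element attains the counting bound.

Here we will give such a condition, to first order and for $k\to\infty$, $k\le n$. After a standard affine normalization, it asks only that the ratio of the largest to the smallest distance, among the points and the origin, be $k^{o(1)}$. The capacity is then $(1+o(1))n\log_2k$ if a vanishing fraction of errors is allowed. A second condition, on singular values, gives the same capacity with no errors for almost all dichotomies. We will also show that under general position alone, $o(n)$ thresholds can be no better than one.

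## II. DEFINITIONS AND PROBLEM DESCRIPTION

Let $S=\{x_1,\dots,x_N\}\subset\mathbf R^n$. A list of at most $k$ thresholds $t_j$ defines the function
$$F(z)=(-1)^{\#\{j:\ t_j\le z\}}.$$
Any right-continuous function with values $\pm1$, at most $k$ jumps, and value $+1$ near $-\infty$ has this form. A dichotomy $y\in\{\pm1\}^N$ is *realized* by $F$ if some $w\in\mathbf R^n$ gives $F(w\cdot x_i)=y_i$ for all $i$. It is *separable* if some such $F$ realizes it. We write $M(S,k)$ for the number of separable dichotomies. This number is unchanged by invertible affine maps of $S$. Logarithms and entropies are to base 2.

Put $C(N,d)=2\sum_{i<d}\binom{N-1}{i}$. If $S$ is in general position (no $n+1$ points on a hyperplane), the lower bound of [1] is
$$M(S,k)\ge C(N,n+k).\tag{1}$$
We begin with an example in which the capacity implied by (1) is nearly the true one.

**Theorem 1:** Let $N>n$, $R=(2N+1)^n$, and $x_i=R^i(1,i,\dots,i^{n-1})$. Then $S$ is in general position and
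$$M(S,k)\le C(N,2n+k-1).\tag{2}$$
If $N\ge2n+k+1$, then also
$$2^{-N}M(S,k)\le3^{k+1}(eN/k)^k\exp\left(-\frac{(N-2n-k-1)^2}{2N}\right).\tag{3}$$

*Proof:* We have $w\cdot x_i=R^ip(i)$, where $p$ is a polynomial of degree less than $n$. Let $p\ne0$. The derivative of $R^tp(t)$ has at most $n-1$ real zeros, so Rolle's theorem gives general position.

Call $i$ *exceptional* if some complex root of $p$ is at distance less than $1/2$ from $i$, and *ordinary* otherwise. If $i<i'$ are ordinary, factoring $p$ gives $|p(i)/p(i')|\le(1+2N)^{n-1}<R$. Hence $|w\cdot x_i|$ increases along the ordinary indices.

Consider the sign changes of the sequence $y_i=F(w\cdot x_i)$. The pairs $(i,i+1)$ with both indices ordinary and $p(i)p(i+1)>0$ give nonoverlapping intervals of values, so at most $k$ of them are sign changes. Each root accounts for at most two of the other pairs. There are thus at most $k+2n-2$ sign changes, which proves (2).

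For (3), lower the thresholds slightly so that no $|t_j|$ equals any $|w\cdot x_i|$. The numbers $|t_j|$ then divide $\{1,\dots,N\}$ into at most $k+1$ intervals. On the ordinary indices of each interval, $y_i$ is $+1$ throughout, or $-1$ throughout, or a fixed sign times $\operatorname{sgn}p(i)$. In these three cases define the *cost* of the interval as its number of minus signs, plus signs, or sign changes, respectively.

The total cost is at most $n-1$. In the first two cases, each unit of cost is an exceptional index and has its own root. In the third, consider successive ordinary indices $a<a'$ with $r$ exceptional indices between them. There are at most $r+1$ sign changes from $a$ to $a'$, and at least $r$ roots with real part in $(a,a')$. These two counts have the same parity, so the first is at most the second. A run of $r$ exceptional indices at the end of an interval costs at most $r$.

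There are at most $3^{k+1}(eN/k)^k$ choices of intervals and cases. For a fixed choice, the cost of a random dichotomy is a sum of at least $N-k-1$ independent fair bits. Hoeffding's inequality gives (3). The constant dichotomies, which arise when $p=0$, are included in both counts. ∎

For this set, the fraction of separable dichotomies falls from near one to near zero between $N\approx2(n+k)$ and $N\approx4n+2k$. If $k=o(n)$, it does so at $(2+o(1))n$.

The example involves widely different scales, which suggests measuring them. Suppose $0,x_1,\dots,x_N$ are distinct, and put $u_i=x_i/|x_i|$.

- The *aspect ratio* of $S$ is $\max_i|x_i|$ divided by the least distance between two of the points $0,x_1,\dots,x_N$.
- The *redundancy* of $S$ is the largest eigenvalue of $\sum_iu_iu_i^T$.
- $S$ is *isotropic* if $\sum_iu_iu_i^T=(N/n)I$. Its redundancy then has the least possible value, $N/n$.

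Forster [11] proved that if $N\ge n$ and any $n$ of the vectors are linearly independent, then an invertible linear map makes $S$ isotropic. A set in general position satisfies this hypothesis after a generic translation. Isotropy is therefore only a normalization, and the real restriction will be on the aspect ratio.

For realization without errors we use a different condition, close to that of [12]. Let $2\le m\le N$. We call $S$ *$(m,\kappa)$-conditioned* if, after some linear map is applied to the points,
$$\Big|\sum a_ix_i\Big|\le|a|\ \text{ for all }a,\qquad\Big|\sum a_ix_i\Big|\ge|a|/\kappa\ \text{ if $a$ has at most $m$ nonzero entries.}\tag{4}$$
The map need not be invertible, since it can be absorbed into $w$.

## III. LOWER BOUNDS

**Theorem 2:** For every $\varepsilon>0$ there is an $\alpha_0$ with the following property. Let $S$ have aspect ratio at most $\Delta$ and redundancy at most $\alpha$, where $\alpha_0\le\alpha\le N$. Then there is an $F$ with at most
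$$\Delta^2\,2^{(1+\varepsilon)\alpha}$$
thresholds such that, for every $y\in\{\pm1\}^N$, some $w$ gives $F(w\cdot x_i)=y_i$ for all but at most $\varepsilon N$ indices.

**Theorem 3:** There is an absolute constant $C_1$ with the following property. Let $S$ be $(m,\kappa)$-conditioned, and put $\alpha=N/m$ and $K=(2\alpha\kappa)^{C_1}$. Then some $F$ with at most $K2^\alpha$ thresholds realizes all but a fraction $2e^{-N/K}$ of the dichotomies of $S$.

Neither number of thresholds grows with the dimension when the other parameters are fixed. Both constructions store labels in the digits of $w\cdot x$, as in bit extraction [10]. The difficulty is that the inputs are prescribed, and that $F$ sees only the number $w\cdot x$ and not which input produced it.

We use four standard facts. A *Gaussian vector* will mean a standard one, and $\langle t\rangle$ is the distance from $t$ to the nearest integer.

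**(F1)** [13] Let $D$ be a function of $m$ independent variables that changes by at most 1 when one variable is changed. Each of the events $D\ge ED+t$ and $D\le ED-t$ has probability at most $e^{-2t^2/m}$. Consequently, if a set contains half of $\{\pm1\}^m$, at most a fraction $2e^{-t^2/m}$ of all words are at Hamming distance $t$ or more from it.

**(F2)** [14] A random word of length $m$ on $q$ letters, with entropy $m\log q-\delta$, can be coupled with a uniform word at expected Hamming distance at most $\sqrt{m\delta}$.

**(F3)** (Brascamp–Lieb, in the form of [15].) If $x_1,\dots,x_m$ have redundancy at most $p$, $g$ is a Gaussian vector, and $f_i\ge0$, then
$$E\prod_if_i(g\cdot x_i)\le\prod_i\big(Ef_i(g\cdot x_i)^p\big)^{1/p}.$$

**(F4)** A normal variable with standard deviation $\sigma$ lies in $[-t,t]$ with probability at most $0.8t/\sigma$. If $\sigma\ge h$, it lies within $t$ of $h\mathbf Z$ with probability at most $3t/h$.

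### A. Two Auxiliary Results

The first claim says that one random digit from every class carries at least as much entropy as all the digits from a few random classes. It is a case of a standard property of submodular functions [16].

**Claim 1:** Let $T_{c,d}$ be random variables with finite ranges, where $c$ runs over a finite set and $1\le d\le b$. Choose each $d(c)$ independently and uniformly, and let $A$ contain each $c$ independently with probability $1/b$. Then
$$E\,H\big((T_{c,d(c)})_c\big)\ \ge\ E\,H\big((T_{c,d})_{c\in A,\,d\le b}\big),$$
where each entropy is computed with the choices held fixed.

*Proof:* For any $U$, subadditivity of conditional entropy gives
$$\frac1b\sum_dH(U,T_{c,d})\ge\Big(1-\frac1b\Big)H(U)+\frac1bH(U,T_{c,1},\dots,T_{c,b}).$$
Pass from the first selection rule to the second, one $c$ at a time, taking for $U$ the variables currently selected from the other classes. ∎

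The second claim says that about $p$ digits suffice for a set of redundancy $p$, provided each point has its own random multiplier. The passage from most targets to all targets by a few random translations follows an idea of Rogers [17].

**Claim 2:** Let $1/\eta\ge100$ be an integer. There is a constant $C_\eta$ such that the following holds for $p\ge1$, $R=C_\eta2^{(1+40\eta)p}$, and any integer $q\ge2R/\eta^2$.

Let $x_1,\dots,x_m$ have redundancy at most $p$ and norms in $[\eta^3,1]$, where $m\ge\eta^{-2}$. Let $\mathcal G\subset\mathbf R^n$ be closed, with Gaussian measure at least $1/2$. Put
$$\mathcal V=\{rv+r'v':\ v,v'\in\mathcal G,\ 0\le r,r'\le R\},$$
$$D(a)=\max_{\theta\in\mathbf R^m}\ \min_{v\in\mathcal V}\ \#\{i:\ \langle a_i\,v\cdot x_i-\theta_i\rangle>\tfrac14-\eta\}.$$
If $a$ is uniform on $\{0,1/q,\dots,(q-1)/q\}^m$, then $ED(a)\le13\eta m$.

*Proof:* Call $v$ *moderate at $i$* if $\eta^4\le|v\cdot x_i|\le1/\eta$. A Gaussian vector fails this with probability at most $\eta$. Hence the set $\mathcal G'$ of vectors in $\mathcal G$ that are moderate at all but $4\eta m$ indices has measure at least $1/4$. Put $\beta=\frac12-10\eta$ and $R_0=\beta^{-p}\eta^{-7}$.

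We first treat a random target. For independent uniform $a',\theta\in[0,1)^m$, let
$$D_0(a',\theta)=\min_{v\in\mathcal G'}\#\{i:\ \langle a_i'R_0\,v\cdot x_i-\theta_i\rangle>\beta/2\}.$$
Let $Z$ be the Gaussian measure of the set of $v\in\mathcal G'$ for which this count is zero. Then $EZ\ge\beta^m/4$, and
$$EZ^2\le E\prod_i\psi\big(R_0(g-g')\cdot x_i\big),\qquad\psi(t)=\int_0^1(\beta-\langle at\rangle)_+\,da,$$
where $g,g'$ are independent Gaussian vectors.

Always $\psi\le\beta$. The function $(\beta-\langle\cdot\rangle)_+$ has period 1 and mean $\beta^2$, so $\psi(t)\le\beta^2(1+\eta^2)$ when $|t|\ge\eta^{-2}$. By (F4), each argument of $\psi$ has modulus below $\eta^{-2}$ with probability at most $\eta^2\beta^p$. Thus (F3) gives
$$EZ^2\le\beta^{2m}\big((1+\eta^2)^p+\eta^2\big)^{m/p}\le\beta^{2m}e^{2\eta^2m}.$$
It follows that $\Pr(D_0=0)\ge(EZ)^2/EZ^2\ge e^{-2\eta^2m}/16$. Applying (F1) to the pairs $(a_i',\theta_i)$, we obtain
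$$ED_0\le2\eta m.\tag{5}$$

Now fix $v^*\in\mathcal G'$, and put $R_l=2R_0\eta^{-6}(2/\eta)^{l-1}$ for $1\le l\le\eta^{-3}$. Since $1/\beta\le2^{1+40\eta}$, we can choose $C_\eta$ so that all $R_l\le R$. Let $\tau_{il}$ be further independent uniform variables on $[0,1)$. If $v^*$ is moderate at $i$, put $f_{il}=R_l\,v^*\cdot x_i$ and define, modulo 1,
$$a_i''=a_i'+\sum_l\frac{\tau_{il}}{f_{il}},\qquad\phi_{il}=f_{il}\Big(a_i'+\sum_{l'\le l}\frac{\tau_{il'}}{f_{il'}}\Big).$$
For the other $i$, put $a_i''=a_i'$ and $\phi_{il}=\tau_{il}$.

The vector $a''$ is uniform on $[0,1)^m$. Each $\phi_{il}$ contains the new summand $\tau_{il}$, so $a'$ and the vectors $\phi_l=(\phi_{il})_i$ are independent and uniform. For moderate $i$, the reduction modulo 1 in $a_i''$ has an effect with probability at most $\eta$. When it has none,
$$|a_i''-a_i'|\le\eta^2/R_0,\qquad\langle f_{il}a_i''-\phi_{il}\rangle\le\eta\quad\text{for all }l.\tag{6}$$

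Condition on $a'$, and let $\hat\theta$ be one of the $\eta^{-m}$ targets in $[0,1)^m$ whose entries are multiples of $\eta$. By (F1) and independence, the probability that
$$D_0(a',\hat\theta-\phi_l)>E(D_0\mid a')+\eta m$$
for every $l$ is at most $e^{-2m/\eta}$. Hence, with probability at least $1-\eta$, every $\hat\theta$ has an $l$ for which this inequality fails.

Given any $\theta$, take the nearest $\hat\theta$ modulo 1, such an $l$, and a minimizer $v\in\mathcal G'$. Use the vector $R_0v+R_lv^*\in\mathcal V$, and let $a$ be $a''$ rounded down to multiples of $1/q$. Consider an index where $v$ and $v^*$ are moderate and (6) holds. The two roundings and the two errors in (6) each alter the phase by at most $\eta$, and $\beta/2+4\eta=\frac14-\eta$. Counting the remaining indices and using (5), we get $ED(a)\le(2+1+8+1+1)\eta m$. ∎

### B. Proof of Theorem 2

We divide the points into layers of bounded redundancy and give each layer its own block of digits. A short block of leading digits supplies the multipliers for Claim 2. It has too little entropy to make all $N$ multipliers independent, but it makes them nearly independent within each layer, which is enough. This reuse of one short source is in the spirit of [18].

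Scale $S$ so that $1/\Delta\le|x_i|\le1$ and $|x_i-x_j|\ge1/\Delta$. Choose $\eta\le\varepsilon/50$ as in Claim 2. Choose $L\ge4\eta^{-4}$ with $4C_\eta/\eta^2\le2^{\eta L}$. Put $p=(1+3\eta)L$, take $R$ from Claim 2, and set
$$q=\lceil2R/\eta^2\rceil,\qquad Q=4R/\eta^2\le2^{(1+46\eta)L}.$$
Choose an integer $b$ with
$$4(L+1)\log q+\log(48/\eta^2)\le\eta^2b.\tag{7}$$
All these constants depend only on $\varepsilon$. We assume $\alpha\ge L$, and put $J=\lceil\alpha/L\rceil$ and $h=1/(2b\alpha\Delta)$.

*Step 1: Classes.* Divide the line into cells $[ch,(c+1)h)$. For a Gaussian vector $w_0$, let $c(i)$ be the cell containing $w_0\cdot x_i$. Call $i$ *regular* if
$$\eta|x_i|\le|w_0\cdot x_i|\le|x_i|/\eta$$
and $w_0\cdot x_i$ is farther than $\eta h$ from $h\mathbf Z$.

By (F4), an index is irregular with probability at most $4\eta$, and two indices share a cell with probability at most $h\Delta$. Also $\sum_j(u_i\cdot u_j)^2\le\alpha$ for each $i$. We can therefore fix $w_0$ so that at most $8\eta N$ indices are irregular and
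$$\sum_{i\ne j,\ c(i)=c(j)}(u_i\cdot u_j)^2\le N/b.\tag{8}$$
Discard the irregular indices. The remaining indices in one cell form a *class*.

Let $r_c$ be the larger modulus of the endpoints of cell $c$, and put $\tilde x_i=\eta x_i/r_{c(i)}$. Then $h\le r_{c(i)}\le2/\eta$ and $\eta^2/2\le|\tilde x_i|\le1$.

*Step 2: Layers.* Assign each class independently and uniformly to one of $J$ layers. Let $B_j$ be the set of indices in layer $j$, and let $j(i)$ be the layer of $i$. Put $U_j=\sum_{i\in B_j}u_iu_i^T$. Then $EU_j\preceq LI$, and by (8) the Frobenius norm satisfies
$$E\|U_j-EU_j\|_F^2\le2N/J.$$

Let $P_j$ be the projection onto the eigenspaces of $U_j-EU_j$ with eigenvalue at most $\eta L$. Then $P_jU_jP_j\preceq(1+\eta)LI$. Each other eigenvalue $\nu$ contributes at most $\nu+L\le2\nu^2/(\eta^2L)$ to the trace of $(I-P_j)U_j$. Therefore
$$E\sum_j\sum_{i\in B_j}|(I-P_j)u_i|^2\le\frac{4N}{\eta^2L}\le\eta^2N.$$

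Let $B_j'$ consist of the $i\in B_j$ with $|P_ju_i|^2\ge1-\eta$. If there are fewer than $\eta^{-2}$ of these, let $B_j'$ be empty instead. Since $J\le2N/L$, the expected number of indices lost in this step is at most $2\eta N$.

The vectors $P_j\tilde x_i$ with $i\in B_j'$ have norms in $[\eta^3,1]$ and redundancy at most $(1+\eta)L/(1-\eta)\le p$. For nonempty $B_j'$, let $\mathcal V_j$ and $D_j$ be as in Claim 2 for these vectors and the set
$$\mathcal G_j=\Big\{v:\ \sum_i\omega_{ij}(P_jv\cdot\tilde x_i)^2\le2\sum_i\omega_{ij}\Big\},\qquad\omega_{ij}=2^{-j}+2^{j(i)-j}\mathbf 1_{j>j(i)}.$$
The sums run over all regular indices. By Markov's inequality, $\mathcal G_j$ has Gaussian measure at least $1/2$. For empty $B_j'$, put $\mathcal V_j=\{0\}$ and $D_j=0$.

*Step 3: Multipliers.* Put $s=\eta^4h/4$, take a new Gaussian vector $g$, and set
$$Y_i=(w_0+sg)\cdot\tilde x_i/s.$$
Let $T_i$ be the first $b$ digits, in base $q$, of the fractional part of $Y_i$. Give each class an independent uniform position $d(c)\le b$. Let $qa_i$ be the digit of $T_i$ in position $d(c(i))$.

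For a fixed set $A$ of regular indices, let $G_A$ be the Gram matrix of $(u_i)_{i\in A}$. We show that
$$H(T_A)\ge\big(|A|-4\|G_A-I\|_F^2\big)\,b\log q-|A|\log(48/\eta^2).\tag{9}$$
Let $V=q^bY_A$, and let $g'$ be independent standard Gaussian noise in $\mathbf R^A$. At most $4\|G_A-I\|_F^2$ eigenvalues of $G_A$ are below $1/2$. So at most that many eigenvalues of the covariance $\Gamma$ of $Y_A$ are below $\eta^4/8$. The mutual information thus satisfies
$$I(V;V+g')=\tfrac12\log\det(I+q^{2b}\Gamma)\ge\big(|A|-4\|G_A-I\|_F^2\big)b\log q-|A|\log(3/\eta^2).$$

Given $\lfloor V\rfloor$, each coordinate of $V$ has variance at most $1/4$. Hence $I(V;V+g')\le H(\lfloor V\rfloor)+|A|$. The vector $\lfloor V\rfloor$ is determined by $T_A$ and the integer parts of the $Y_i$. Each integer part has entropy at most 3, because $\operatorname{Var}Y_i\le1$. This proves (9).

With layers and positions fixed, put $\delta_j=|B_j|\log q-H(a_{B_j})$. Apply Claim 1 to the classes of layer $j$, and then average over the layer assignment. The resulting set $A$ contains each class independently with probability $1/(Jb)$. By (8),
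$$E|A|\le\frac N{Jb},\qquad E\|G_A-I\|_F^2\le\frac{\alpha N}{(Jb)^2}+\frac{N}{Jb^2}\le\frac{(L+1)N}{Jb^2}.$$
Now (9) and (7) give
$$E\delta_j\le E\big(|A|b\log q-H(T_A)\big)\le\eta^2N/J.$$

Changing one multiplier changes $D_j$ by at most 1. So Claim 2, (F2), and the Cauchy–Schwarz inequality give
$$E\sum_jD_j(a)\le13\eta N+E\sum_j\sqrt{|B_j|\delta_j}\le14\eta N.$$

We also give up each index with $|g\cdot\tilde x_i|>1/\eta$ or $\langle q^bY_i\rangle\le\eta$. By (F4), their expected number is at most $4\eta N$. Fix the layers, the positions, and $g$ so that the number of indices lost so far, plus $\sum_jD_j(a)$, is at most $28\eta N$.

*Step 4: Thresholds.* Put $s_j=sq^{-b}Q^{-j}$. Suppose $z$ lies in the cell of a class $c$ of layer $j$. Put $\tilde z=\eta z/r_c$, and let $qa$ be digit $d(c)$ of the fractional part of $\tilde z/s$. Define
$$F(z)=\begin{cases}+1,&a\tilde z/s_j\in[-\frac14,\frac14)+\mathbf Z,\\-1,&\text{otherwise.}\end{cases}$$
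On all other cells put $F=+1$.

There are at most $4/(\eta h)$ classes. In each of their cells, $\tilde z$ ranges over an interval of length at most 1, so $F$ has $O(1/s_J)$ jumps there. The total is $O_\varepsilon(\alpha^2\Delta^2Q^J)$. This is at most $\Delta^22^{(1+50\eta)\alpha}$ once $\alpha_0$ is large enough.

*Step 5: Weights.* Let $y$ be any dichotomy. We take
$$w=w_0+sg+\sum_{j=1}^Js_jv_j,\qquad v_j\in P_j\mathcal V_j,$$
choosing $v_1,v_2,\dots$ in turn. Since $D_j$ is a maximum over all targets, we can choose $v_j$ so that
$$\Big\langle\frac{a_i}{s_j}\Big(w_0+sg+\sum_{l\le j}s_lv_l\Big)\cdot\tilde x_i-\frac{1-y_i}4\Big\rangle\le\frac14-\eta\tag{10}$$
for all but $D_j(a)$ indices of $B_j'$.

It remains to check that later terms do not disturb earlier ones. Since $\sum_j\omega_{ij}\le2$, the definition of $\mathcal G_j$ gives
$$\sum_{i,j}\omega_{ij}(v_j\cdot\tilde x_i)^2\le16R^2N.$$
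Except for at most $16\eta^2N\le\eta N$ indices $i$, we therefore have $\omega_{ij}(v_j\cdot\tilde x_i)^2\le R^2/\eta^2$ for all $j$. Summing geometric series gives, for these $i$,
$$\sum_jQ^{-j}|v_j\cdot\tilde x_i|<\eta,\qquad\sum_{j>j(i)}Q^{j(i)-j}|v_j\cdot\tilde x_i|<\eta.\tag{11}$$

Consider an index that has not been lost and satisfies (10) and (11). The first inequality in (11) gives
$$|(w-w_0)\cdot x_i|<\frac2{\eta^2}\cdot\frac{2s}\eta=\eta h,$$
so $w\cdot x_i$ remains in cell $c(i)$. The same inequality shows that the digits $T_i$ are unchanged, so $F$ reads the multiplier $a_i$. The second inequality shows that the later layers move the phase in (10) by less than $\eta$. Hence $F(w\cdot x_i)=y_i$. There are at most $29\eta N\le\varepsilon N$ errors. ∎

### C. Proof of Theorem 3

Under (4), Claim 1 alone brings us so close to a typical dichotomy that the remaining errors can be removed by a linear correction. The correction is of the kind used by Candès and Tao [19].

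**Claim 3:** Assume (4). Let $B$ be a set of at most $m/2$ indices, and let $t\in\mathbf R^B$. Then some $v$ satisfies $v\cdot x_i=t_i$ on $B$ and $|v\cdot x_i|\le2\kappa|t|/\sqrt m$ off $B$.

*Proof:* Otherwise the subspace of vectors $(v\cdot x_i)_i$ misses a compact box. Separation then gives an $a$ with $\sum a_ix_i=0$ and
$$a_B\cdot t>2\kappa|t|\,\|a_{B^c}\|_1/\sqrt m.$$
Enlarge $B$ to $B'$ by adding the $\lfloor m/2\rfloor$ other indices with largest $|a_i|$. Using both parts of (4),
$$|a_B|\le\kappa\Big|\sum_{i\in B'}a_ix_i\Big|\le\kappa|a_{(B')^c}|\le\frac{\kappa\|a_{B^c}\|_1}{\sqrt{\lfloor m/2\rfloor}}.$$
This is a contradiction. ∎

We now prove the theorem, assuming that (4) holds for $S$ itself. Let $\lambda=\lceil C_0\alpha\kappa\rceil$, where $C_0$ is a large absolute constant. Put
$$b=\lceil\alpha\rceil+1,\quad h=\lambda^{-21},\quad s=\lambda^{-33},\quad\rho=2^{-b}s,\quad\mu=\lambda^{-3}\rho.$$
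Choose $C_1$ so that $K\ge\lambda^{35}$. We may assume $N\ge\lambda^{21}$, since otherwise $2e^{-N/K}>1$.

Take independent Gaussian vectors $w_0,g$, and put $z_i=(w_0+\lambda^2sg)\cdot x_i$. Group the indices into classes by the cell $[ch,(c+1)h)$ containing $w_0\cdot x_i$. Let $N_c$ be the class sizes. Define a penalty $W_i$ as the sum of whichever of the following apply:

- $25\mu^2$, if $z_i$ is within $3\mu$ of $\rho\mathbf Z$;
- $\rho^2$, if $z_i$ and $w_0\cdot x_i$ lie in different cells;
- $4z_i^2$, if $|z_i|>\lambda/2$.

By (4), the norms lie in $[1/\kappa,1]$ and the distances are at least $1/\kappa$. By (F4), the first two events have probabilities at most $9\lambda^{-3}$ and $3\lambda^{-10}$. The third term has mean at most $e^{-\lambda^2/20}\le\mu^2\lambda^{-3}$. Thus $EW_i\le230\mu^2\lambda^{-3}$. Also $E\sum N_c^2\le N+h\kappa N^2$. Fix $w_0$ so that
$$E_g\sum_iW_i\le460\mu^2N\lambda^{-3},\qquad\sum_cN_c^2\le2(N+h\kappa N^2).\tag{12}$$
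Call $g$ *good* if $\sum W_i\le2000\mu^2N\lambda^{-3}$. This has probability at least $3/4$.

Let $T_i$ be the first $b$ binary digits of the fractional part of $z_i/s$. If $|A|\le m$, the covariance of $(z_i/s)_{i\in A}$ is at least $\lambda^2I$. This vector is then the sum of another normal vector and independent noise of variance $\lambda^2$ in each coordinate. Its density modulo 1 is therefore at most $(1+e^{-\lambda})^{|A|}$. It follows that, for every $A$,
$$H(T_A)\ge b|A|-b(|A|-m)_+-2e^{-\lambda}N.$$

Let $A$ contain each class independently with probability $1/b$. Then $E|A|=N/b\le m-m/b$ and $\operatorname{Var}|A|\le\sum N_c^2/b$. The inequality $(x-d)_+\le x^2/(4d)$, together with (12), gives
$$b\,E(|A|-m)_+\le\frac{b\sum N_c^2}{4m}\le\tfrac12N\lambda^{-19}.$$
By Claim 1, we can fix positions $d(c)$ so that the word $y(g)$, defined by $y_i(g)=(-1)^{T_{i,d(c(i))}}$, has entropy at least $N-N\lambda^{-19}$.

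By (F2) and Markov's inequality, at least half of all dichotomies are within distance $N\lambda^{-9}$ of $y(g)$ for some good $g$. By (F1), all but a fraction $2\exp(-N\lambda^{-18})$ are within $2N\lambda^{-9}$ of such a word. We show that these are realized exactly.

On $[-\lambda,\lambda)$, let $F(z)$ be $-1$ raised to digit $d(c)$ of the fractional part of $z/s$, where $c$ is the cell of $z$. Take $d(c)=1$ for empty cells. Then reverse the sign on each interval $[j\rho,j\rho+2\mu)$ in this range, so that both signs occur near every grid point. Elsewhere put $F=+1$. The number of thresholds is at most $4\lambda/\rho+1\le\lambda^{35}2^\alpha$.

Let $y$ be within $2N\lambda^{-9}$ of $y(g)$, with $g$ good. Let $B$ consist of the indices with $W_i>0$ or $y_i\ne y_i(g)$. For $i\notin B$, we have $F=y_i$ throughout $[z_i-\mu,z_i+\mu]$.

For $i\in B$, choose $t_i$ with $F(z_i+t_i)=y_i$ as follows. If $|z_i|>\lambda/2$, a move of at most $2|z_i|$ suffices. Otherwise a move of at most $\rho$ suffices, and $5\mu$ suffices if $z_i$ is within $3\mu$ of the grid. Hence
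$$|t|^2\le\sum_iW_i+2\rho^2N\lambda^{-9}\le2002\mu^2N\lambda^{-3}.$$
Each index of $B$ accounts for at least $25\mu^2$ in the middle expression, so $|B|\le81N\lambda^{-3}\le m/2$.

Claim 3 makes these moves simultaneously. It shifts every other $z_i$ by at most $2\kappa\mu\sqrt{2002\alpha\lambda^{-3}}<\mu$. The corrected weight vector realizes $y$. ∎

## IV. UPPER BOUND

The matching upper bound is a counting argument of the kind in [4]. We include it in the form needed here.

Raise each threshold to the least value $w\cdot x_a$ that is not below it, and discard the threshold if there is no such value. This preserves the dichotomy. Two thresholds attached to the same point cancel. A separable dichotomy is therefore determined by a set of at most $k$ points $x_a$ and the truth values of the inequalities $w\cdot(x_i-x_a)\ge0$.

For $k\le n\le N$, there are at most $(eN/k)^k\le(eN/n)^n$ such sets of points. Homogeneous half-spaces in $\mathbf R^n$ have VC dimension $n$, so by Sauer's lemma [20] each set allows at most $(eNk/n)^n$ lists of truth values. Thus every $S$ satisfies
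$$\log M(S,k)\le n\log k+2n\log(eN/n).\tag{13}$$

## V. DISCUSSION

The bounds of Sections III and IV agree to first order.

**Corollary:** Let $k\to\infty$ with $k\le n\le N$, and fix $0<\varepsilon<1$.

(a) If $N\ge(1+\varepsilon)n\log k$, then for any $S$, almost every dichotomy differs from every separable one in at least $c(\varepsilon)N$ points, where $c(\varepsilon)>0$.

(b) Let $S$ be isotropic with aspect ratio $k^{o(1)}$. If $N\le(1-\varepsilon)n\log k$, one choice of $k$ thresholds realizes every dichotomy with $o(N)$ errors. Moreover, whenever $N\le nk^{o(1)}$,
$$\log M(S,k)=(1+o(1))\min\{N,\ n\log k\}.\tag{14}$$

(c) Let $S$ be $(m,\kappa)$-conditioned with $m=(1-o(1))n$ and $\kappa=k^{o(1)}$. If $N\le(1-\varepsilon)n\log k$, one choice of $k$ thresholds realizes a fraction $1-o(1)$ of the dichotomies without error.

(d) Take any $N\le(1-\varepsilon)n\log k$ points in the unit ball. Add independent centered normal noise with covariance $\sigma^2I/n$, where $k^{-o(1)}\le\sigma\le1$. The conclusion of (c) holds with probability $1-o(1)$.

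*Proof:* In (a), inequality (13) gives $\log M\le N/(1+\varepsilon)+o(N)$. For small $c$, Hamming balls of radius $cN$ about $M$ words then cover a vanishing fraction of the cube. Part (c) follows from Theorem 3, since $K=k^{o(1)}=N^{o(1)}$.

The first assertion of (b) is Theorem 2 with $\alpha=(1-\varepsilon)\log k$ and an arbitrarily small error parameter. A ball of radius $o(N)$ contains $2^{o(N)}$ words, so (14) follows in that range.

For larger $N$ we use [21, Corollary 1.5]: an isotropic set can be partitioned into $r$ parts, each of redundancy at most $(\sqrt{N/(nr)}+1)^2$. Take $\varepsilon$ small and $r=\lfloor N/(n\sqrt{\log k})\rfloor$. The union of the $\lfloor(1-2\varepsilon)\sqrt{\log k}\rfloor$ largest parts eventually has redundancy at most $(1-\varepsilon)\log k$ and at least $(1-3\varepsilon)n\log k$ points. Apply Theorem 2 to this union and let $\varepsilon\to0$. Together with (13) and $M\le2^N$, this proves (14).

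For (d), put $\gamma=\varepsilon/4$ and $m=\lfloor(1-2\gamma)n\rfloor$. At most $\gamma n$ singular values of the unperturbed data matrix exceed $\sqrt{N/(\gamma n)}$. Project away their directions, leaving dimension $n'\ge(1-\gamma)n$. By the standard norm bound for Gaussian matrices, the perturbed and projected matrix has norm at most $\Lambda=4\sqrt{N/(\gamma n)}$ with probability $1-o(1)$.

For a fixed unit vector $a$ and $0<\tau<1$, a density bound shows that the projected points satisfy $|\sum a_ix_i|\le2\tau$ with probability at most $(5\tau/\sigma)^{n'}$. The unit vectors with at most $m$ nonzero entries have a $(\tau/\Lambda)$-net of size at most $(eN/m)^m(3\Lambda/\tau)^m$. The product of these bounds is at most $(k^{o(1)}\tau^\gamma)^n$, which tends to zero for a suitable $\tau=k^{-o(1)}$.

The set is thus $(m,\Lambda/\tau)$-conditioned with probability $1-o(1)$. Since $N/m\le(1-\varepsilon/3)\log k$ eventually, Theorem 3 applies. ∎

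**TABLE I**
CAPACITY TO FIRST ORDER, FOR $k\to\infty$ AND $k\le n$

| Input set | Dichotomies | Errors | Capacity |
|---|---|---|---|
| Worst set in general position, $k=o(n)$ | almost all | none | $2n$ |
| Isotropic, aspect ratio $k^{o(1)}$ | all | $o(N)$ | $n\log k$ |
| $((1-o(1))n,\,k^{o(1)})$-conditioned | almost all | none | $n\log k$ |

The hypothesis of (b) can be checked from the pairwise distances and one matrix identity, and it covers highly structured inputs. One example is any array of $\pm1$ patterns with orthogonal columns whose rows are at Hamming distance at least $nk^{-o(1)}$. Such inputs need not even be in general position.

The results also qualify the observation in [1] that thresholds can be more valuable than variables. Under (b) or (c), and while $k^2\le n$, squaring the number of thresholds has the same first-order effect as doubling the number of variables. For the sets of Theorem 1, adding $o(n)$ thresholds has no first-order effect at all.

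Some questions remain open. We have not shown that the errors in Theorem 2 can be removed under its hypothesis alone, or that Theorem 3 extends to every dichotomy. Both conditions are sufficient, and neither is claimed to be necessary for an individual set. The thresholds may depend on $S$, though not on the labels, and the proofs do not provide an efficient training procedure.

## VI. SUMMARY

For $k\to\infty$ with $k\le n$, we have determined the capacity of a $k$-level threshold element to be $(1+o(1))n\log_2k$ on every isotropic input set of aspect ratio $k^{o(1)}$, when a vanishing fraction of errors is allowed. The same value holds without errors, for almost all dichotomies, under the stated singular-value condition or with high probability after a Gaussian perturbation of size $k^{-o(1)}$. General position alone guarantees a capacity between about $2(n+k)$ and $4n+2k$, and only $(2+o(1))n$ when $k=o(n)$.
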